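# On the Shallow Approximation of Random Deep Networks across the Order-to-Chaos Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many neurons a two-layer network needs to imitate a randomly initialized deep network on $d$-dimensional Gaussian inputs. For a network with $L$ hidden layers, the answer is $\binom{d+k}{d}^{\Theta(1)}$, where $k$ is an explicit function of the depth and the initialization. The same law holds whether the goal is to explain 1% or 99% of the variance. The required width is polynomial in $d$ in the ordered phase. On the edge of chaos, it is $d^{\Theta(L)}$ for smooth activations and $d^{\Theta(L^2)}$ for He-initialized ReLU networks. In the chaotic phase with expansion rate $\chi>1$, it is at first doubly exponential in depth, $d^{\Theta(\chi^L)}$. It reaches $e^{\Theta(d)}$ at depth $\log_\chi d$ and equals $e^{\Theta(dL)}$ beyond twice that depth. The results hold at finite width for $L\le d^{1/10}$, and the lower bounds restrict neither the weights nor the activation functions of the two-layer network.

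## 1 Introduction

Depth separation theorems exhibit deep networks that no small two-layer network can approximate (Eldan and Shamir, 2016; Telgarsky, 2016; Daniely, 2017). These networks are built by hand. For a *typical* deep network, the evidence points in both directions. Poole et al. (2016) found that random networks undergo a transition from order to chaos. In the chaotic phase, the image of a curve lengthens exponentially with depth, whereas its length in a single sigmoidal layer is at most proportional to the width. They concluded that generic chaotic networks have no efficient shallow implementation. However, their comparison concerns hidden representations along a curve, and it does not bound the approximation error. In the other direction, random ReLU networks have few linear regions along a line (Hanin and Rolnick, 2019), and their kernels generate essentially the same function space at every depth (Bietti and Bach, 2021). Moreover, random networks of constant depth are approximated to any constant accuracy by polynomials of constant degree (Daniely et al., 2023), and hence by two-layer networks of polynomial width.

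Two questions remain. First, does increasing the depth make a typical network hard to approximate at a *fixed* accuracy, or even hard to correlate with? Second, how does the required width depend on the depth, the input dimension, and the phase?

We answer both questions for the ensemble of Poole et al. with Gaussian inputs. The upper and lower bounds match up to a constant factor in the exponent. We know of no earlier lower bound of this kind for random networks of growing depth.

**A Width Law for All Phases:** Let $k$ be the effective degree defined in Section 3.1. Once $k$ exceeds a constant, a two-layer network with $\binom{d+k}{d}^{c}$ neurons does barely better than a constant predictor. One with $\binom{d+k}{d}^{C}$ neurons explains almost all of the variance. The degree $k$ is bounded in the ordered phase, polynomial in $L$ on the edge of chaos, and exponential in $L$ in the chaotic phase.

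**The Cost of Chaos:** At small depth, the cost is doubly exponential in $L$, far more than the growth of curve length suggests. Beyond logarithmic depth it is $e^{\Theta(dL)}$. Thus the exponent in depth seen in Telgarsky's construction and the exponent in dimension seen in Eldan and Shamir's are multiplied in a typical chaotic network.

**Other Approximating Models:** The lower bound also covers Gaussian radial basis networks, decision forests, and sums of arbitrarily deep networks with narrow first layers.

Earlier separations use constructed targets. Safran et al. (2024) treat Lipschitz targets at constant accuracy, and Bortolotto et al. (2026) treat the Gaussian measure. Both bound the weights of the shallow network. Zhu and Ren (2027) allow unrestricted weights under product distributions, and Safran (2026) separates all adjacent depths under constructed distributions. Cohen et al. (2016) prove a separation for almost all weights, but for arithmetic circuits and without a quantitative error bound. For random neural networks, Raghu et al. (2017) and Schoenholz et al. (2017) study trajectory length and signal propagation. Das et al. (2019) and Agarwal et al. (2021) prove hardness of statistical-query learning at superlogarithmic depth. Such hardness does not imply inapproximability, as parities show. The closest upper bound is that of Daniely et al. (2023). It holds for every input distribution on the sphere, but its polynomial degree is doubly exponential in depth. For Gaussian inputs, the degree $O(k)$ obtained here is at most singly exponential.

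Several ingredients of the proof are known. The nonnegative Taylor coefficients of composed kernels were used to describe deep models by Daniely et al. (2016) and, for three-layer tangent kernels, by Ju et al. (2022). Liang and Tran-Bach (2022) interpret these coefficients through a branching process. Bounding width by matrix rank follows Cohen et al. (2016), and the four-point average that we use to control rank is standard in communication complexity (Babai et al., 1992). The main new step is to expand the network in Hermite polynomials of its *second-layer weights*, along a direction that depends on the input. We show that high degree in these weights forces high rank as a function of the input.

## 2 System Model

The input is $x\sim\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm. For functions of $x$, the symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{Var}$ refer to the input distribution, with the weights held fixed.

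Fix an activation $\sigma$ and a bias level $b\in[0,1)$. The deep network has hidden widths $p_1,\dots,p_L$ and is defined by

$$
h_0=\begin{bmatrix}\sqrt{(1-b^2)/d}\;x\\ b\end{bmatrix},\qquad
h_l=\begin{bmatrix}p_l^{-1/2}\,\sigma(W_lh_{l-1})\\ b\end{bmatrix},\qquad
f(x)=a^Th_L. \tag{1}
$$

All entries of $W_1,\dots,W_L$ and $a$ are independent standard Gaussians. With $Z\sim\mathcal N(0,1)$, define

$$
V(q)=b^2+\mathsf E\,\sigma(\sqrt q\,Z)^2,\qquad \chi=\mathsf E\,\sigma'(Z)^2 .
$$

The network is *ordered* if $\chi<1$, on the *edge of chaos* if $\chi=1$, and *chaotic* if $\chi>1$.

**Assumption 1.** The activation is either a positive multiple of the ReLU, or a non-affine $C^2$ function with bounded first and second derivatives. Further, $V(1)=1$ and $V'(1)^2\le\min\{1,\chi\}$.

**Assumption 2.** We have $2\le L\le d^{1/10}$, $p_1\ge dL$, and $p_l\ge d$ for every $l$.

*Remark 1.* Consider the usual parametrization with nonlinearity $\varphi$, weight variance $\sigma_w^2$ and bias variance $\sigma_b^2$, started at a fixed point $q^*>0$ of the preactivation variance. It corresponds to $\sigma(z)=\sigma_w\varphi(\sqrt{q^*}z)/\sqrt{q^*}$ and $b=\sigma_b/\sqrt{q^*}$. Assumption 1 then holds for tanh in all three phases. Indeed,
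$$V'(1)=\mathsf E[Z\sigma(Z)\sigma'(Z)]=\chi+\mathsf E[\sigma(Z)\sigma''(Z)],$$
and tanh satisfies $0\le z\sigma\sigma'\le\sigma^2$ and $\sigma\sigma''\le0$. For the ReLU, $V'(1)=\chi=1-b^2$, and $b=0$ is He initialization. The condition $p_1\ge dL$ is used only in chaotic networks of depth beyond $\log_\chi d+O(1)$.

A *two-layer network of width $N$* is a function $g(x)=\sum_{i=1}^N g_i(w_i^Tx)$ whose summands are square-integrable. The vectors $w_i$ and the functions $g_i$ are otherwise arbitrary, and they may depend on $f$.

## 3 Approximation Performance

We first define the quantity that governs the width, then state the bounds and interpret them.

### 3.1 The effective degree

Let $X,Y$ be standard Gaussians with correlation $t$. The Hermite expansion of $\sigma$ gives

$$
\kappa(t):=b^2+\mathsf E[\sigma(X)\sigma(Y)]=\sum_{n\ge0}\kappa_nt^n,\qquad \kappa_n\ge0,\quad \kappa(1)=1,\quad \kappa'(1)=\chi .
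$$

Put $\psi(t)=1-\kappa(1-t)$, and let $\psi_m$ be the $m$-fold iterate of $\psi$.

**Definition 1 (effective degree).**

$$
\omega_L=\psi_L(1-b^2),\qquad k_L=\frac{\chi^L}{\omega_L},\qquad k=\lceil k_L\rceil,\qquad B=\binom{d+k}{d}.
$$

We will see that $\omega_L$ is asymptotically the expected variance of $f$. Up to a constant factor, $k_L$ is the mean size of generation $L$ of a branching process with offspring law $(\kappa_n)$, given that this generation is nonempty.

### 3.2 Matching bounds on the width

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\sigma,b,\varepsilon$, such that for $d\ge C$ the following hold with probability at least $1-\varepsilon$ over the weights of $f$.*

*(a) If $k_L\ge C$, then every two-layer network $g$ of width at most $B^c$ satisfies*
$$\|f-g\|^2\ge(1-\varepsilon)\operatorname{Var}f .$$

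*(b) Some two-layer tanh network $g$ of width at most $B^C$ satisfies*
$$\|f-g\|^2\le\varepsilon\operatorname{Var}f .$$

The proof is in Appendix A. Lemma 5 evaluates $k_L$ and gives the following table. When $\chi\ge1$, the condition in (a) only asks that $L$ exceed a constant.

| Phase | Order of $k_L$ | Required width |
|---|---|---|
| Ordered | $1$ | $d^{O(1)}$ |
| Edge of chaos, smooth activation | $L$ | $d^{\Theta(L)}$ |
| Edge of chaos, ReLU | $L^2$ | $d^{\Theta(L^2)}$ |
| Chaotic, $L\le\frac12\log_\chi d$ | $\chi^L$ | $d^{\Theta(\chi^L)}$ |
| Chaotic, $L=\log_\chi d+O(1)$ | $d$ | $e^{\Theta(d)}$ |
| Chaotic, $L\ge2\log_\chi d$ | $\chi^L$ | $e^{\Theta(dL)}$ |

### 3.3 Interpretations

**The phase boundary is the boundary of polynomial approximability:** Let $L\to\infty$ with $d$, however slowly. Polynomial width suffices to explain a fixed fraction of the variance exactly when $\chi<1$. In particular, He-initialized ReLU networks are hard, despite their small number of linear regions along lines.

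**Weak approximation is nearly as costly as accurate approximation:** For large $k_L$, the widths needed to explain 1% and 99% of the variance are polynomially related.

**Training cannot remove the obstruction:** Part (a) holds for every choice of the shallow weights. It therefore applies to distillation with unlimited data and computation. The approximant in (b) simply imitates a polynomial, so adapting the shallow features to $f$ improves only the constant in the exponent.

## 4 Types of Approximating Models

Split the input as $x=(u,v,y)$, where $u$ and $v$ each have $\lfloor d/3\rfloor$ coordinates.

**Proposition 2.** *Theorem 1(a) holds for every sum $g$ of at most $B^c$ square-integrable units, each of which is either*

*(i) an arbitrary function of at most $c\min\{k,d\}$ linear projections of $x$, or*

*(ii) a product $g_1(u,y)\,g_2(v,y)$.*

Type (ii) includes Gaussian radial basis functions and the leaves of axis-aligned decision trees. Type (i) includes any network, of any depth and size, whose first layer is sufficiently narrow. For example, a chaotic network of depth $L\ge2\log_\chi d$ cannot be weakly approximated by a sum of $e^{c'dL}$ deep networks with $c'd$ first-layer neurons each, for a small constant $c'>0$.

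## 5 Conclusion

The order-to-chaos transition determines how costly it is to replace a random deep network by a two-layer one, and one formula gives the cost in each phase. The theorem leaves open (i) the sharp constants in the exponent, (ii) depths beyond $d^{1/10}$ and non-Gaussian inputs, and (iii) approximation by wide networks with two or more hidden layers.

## A Proof of Theorem 1 and Proposition 2

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines. They depend only on $\sigma$, $b$ and the accuracy parameters. Unless stated otherwise, $o(1)$ refers to $d\to\infty$, uniformly over the depths and widths in Assumption 2. We write $f_{>n}$ for the component of $f$ orthogonal to all polynomials of degree at most $n$.

**Step 1: follow two inputs through the network.**

For vectors $h,h'$, put $q=|h|^2$, $q'=|h'|^2$ and $\Delta=\frac12|h-h'|^2$. Let $\xi=d^{-2/5}$. For $t\in(0,1]$, call the pair *$t$-regular* if

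$$
|q-1|\le\xi,\qquad |q'-1|\le\xi,\qquad |q-q'|\le\xi\sqrt t,\qquad |\Delta-t|\le\xi t .
$$

**Proposition 3.** *Pass a $t$-regular pair through $m\le L$ random layers as in (1), each of width at least $d$. Let $\Delta_m$ be half the squared distance between the outputs. Then, uniformly in $t$,*
$$\mathsf E|\Delta_m-\psi_m(t)|=o(1)\,\psi_m(t).$$
*The same holds for the random pair $h_0(x),h_0(x')$, where $x,x'$ are standard Gaussian with coordinatewise correlation $1-t'\in[0,1)$ and $t=(1-b^2)t'$.*

The proof is in Appendix C.

**Step 2: estimate the variance and the high-degree part.**

Averaging over $a$ gives $\frac12\mathsf E(f(x)-f(x'))^2=\mathsf E\Delta_L$. The left side weights the degree-$j$ Hermite energy of $f$ by $1-(1-t')^j$. Taking $t'=1$ and $t'=1/n$, and using $\psi(t)\le\chi t$, we obtain for large $d$

$$
\mathsf E\operatorname{Var}f=(1+o(1))\,\omega_L,\qquad
\mathsf E\|f_{>n}\|^2\le\frac{1+o(1)}{1-e^{-1}}\cdot\frac{\chi^L}{n}\le\frac{2k_L\omega_L}{n}. \tag{2}
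$$

Next, $\operatorname{Var}f=a^TSa$, where $S$ is the covariance of $h_L(x)$ over $x$. Its trace is the average of $\Delta_L$ over independent inputs, so $\mathsf E|\operatorname{tr}S-\omega_L|=o(\omega_L)$. When $S\neq0$,
$$\mathsf E_a\exp(-\lambda a^TSa/\operatorname{tr}S)\le(1+2\lambda)^{-1/2}.$$
Markov's inequality with $\lambda=1/(2s)$ gives $\Pr_a\{a^TSa\le s\operatorname{tr}S\}\le\sqrt{es}$. With $s=\varepsilon^2/50$, it follows that for large $d$

$$
\Pr\{\operatorname{Var}f\le\varepsilon^2\omega_L/100\}\le\varepsilon/2. \tag{3}
$$

**Step 3: bound the error of low-rank functions.**

Let $\mathcal S_R$ be the set of square-integrable $g$ such that, for almost every $y$, the kernel $(u,v)\mapsto g(u,v,y)$ has rank at most $R$.

**Proposition 4.** *For every $\delta\in(0,1)$ there are $c_1,C>0$ such that, if $d,k_L\ge C$ and $R=\lfloor B^{c_1}\rfloor$, then*
$$\mathsf E\inf_{g\in\mathcal S_R}\|f-g\|^2\ge(1-\delta)\,\omega_L .$$

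The proof is in Appendix D. Set $\delta=\varepsilon^4/600$, $M=\lceil2/\delta\rceil$ and $n=Mk$. Define

$$
Y=\|f_{>n}\|^2+\Big(\operatorname{Var}f-\inf_{g\in\mathcal S_R}\|f-g\|^2\Big),
$$

omitting the second term if $k_L<C$. That term is nonnegative because $\mathcal S_R$ contains the constants. By (2) and Proposition 4, $\mathsf EY\le3\delta\omega_L$. Hence $Y\le\varepsilon^3\omega_L/100$ with probability at least $1-\varepsilon/2$. Together with (3), this shows that with probability at least $1-\varepsilon$,

$$
Y<\varepsilon\operatorname{Var}f. \tag{4}
$$

We work on this event from now on.

**Step 4: prove the lower bounds.**

Let $g$ be a sum of $N$ units as in Proposition 2. Let $Q$ be the orthogonal projection onto functions that are polynomials of degree at most $n$ in $u$, with coefficients depending arbitrarily on $(v,y)$.

A unit of type (ii) has rank at most one after applying $Q$. A unit of type (i) with $s$ projections depends on $u$ only through a fixed subspace of dimension at most $s$. Its image under $Q$ is a polynomial in the coordinates of that subspace, and so has rank at most $\binom{s+n}{s}$.

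Put $m=\min\{k,d\}$. We have $\log B\ge m\log\frac{d+k}{m}\ge m\log 2$. Thus, for $s\le cm$ and small enough $c$,

$$
\log\binom{s+n}{s}\le cm\Big(\log\frac km+\log\frac{2eM}{c}\Big)\le\frac{c_1}{2}\log B .
$$

If also $N\le B^c$ with $c\le c_1/2$, then $Qg\in\mathcal S_R$. Orthogonality gives

$$
\|f-Qg\|^2=\|Q(f-g)\|^2+\|f-Qf\|^2\le\|f-g\|^2+\|f_{>n}\|^2 .
$$

Therefore $\|f-g\|^2\ge\operatorname{Var}f-Y\ge(1-\varepsilon)\operatorname{Var}f$. This proves Proposition 2. Theorem 1(a) is the case $s=1$, which is allowed once $C\ge1/c$.

**Step 5: prove the upper bound.**

We use a classical construction (see Pinkus, 1999). Powers of linear forms span the homogeneous polynomials of each degree. Hence $f-f_{>n}$ is a linear combination of at most $\binom{d+n}{d}$ functions $(w^Tx)^j$ with $j\le n$.

Choose $z_j$ with $\tanh^{(j)}(z_j)\ne0$. Then $(w^Tx)^j$ is a multiple of the $j$-th derivative of $t\mapsto\tanh(tw^Tx+z_j)$ at zero. The corresponding difference quotients use $j+1$ neurons and converge in $L^2$ by dominated convergence. The total width is at most
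$$(n+1)\binom{d+n}{d}\le\binom{d+Mk}{d}^2\le B^{2M}.$$
The last inequality holds because a monomial of degree at most $Mk$ is a product of $M$ monomials of degree at most $k$. Since (4) is strict, Theorem 1(b) follows. ∎

## B Useful Notation and Lemmas

We use three standard facts. The first is in Vershynin (2018, Chapter 2), and the others are in Janson (1997, Chapters 4 and 5).

- **Bernstein's inequality.** Let $A$ be the average of $p$ independent centered variables with subexponential norm at most $K$. Then $\Pr\{|A|>sK\}\le2e^{-cps^2}$ for $s\le1$, and $\|A\|_{L^r}\le CK\sqrt{r/p}$ for $1\le r\le p$.
- **Hypercontractivity.** A polynomial $X$ of degree at most $r$ in Gaussian variables satisfies $\|X\|_{L^6}\le5^{r/2}\|X\|_{L^2}$.
- **Wiener chaos.** The degree-$n$ Hermite space of a standard Gaussian vector is isometric, after scaling, to the symmetric tensors of order $n$. Conditioning on an orthogonal projection of the vector applies that projection to each tensor factor.

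Since $|\sigma(z)|\le C(1+|z|)$, induction over the layers gives

$$
\|f(x)\|_{L^6}\le C^L. \tag{5}
$$

This holds over all the randomness, and also conditionally on any $x,W_1$ with $|h_1(x)|\le2$.

### B.1 Iterates of $\psi$

Since $\sigma$ is not affine, $\kappa_n>0$ for some $n\ge2$. Hence $\psi$ is increasing and strictly concave on $[0,1]$, and it maps this interval into itself. Also $\psi(1)t\le\psi(t)\le\chi t$ there. Parts (ii) and (iii) below are forms of classical branching-process estimates (Slack, 1968; Athreya and Ney, 1972).

**Lemma 5.**

*(i) For $t\in(0,1]$ and $s\in[0,2]$, we have $|\psi(s)-\psi(t)|\le\frac{\psi(t)}{t}|s-t|$.*

*(ii) Let $\alpha=1$ for smooth $\sigma$ and $\alpha=\frac12$ for the ReLU. For fixed $t\in(0,1]$, the order of $\psi_m(t)$ is $\chi^m$ if $\chi<1$, $(m+1)^{-1/\alpha}$ if $\chi=1$, and $1$ if $\chi>1$.*

*(iii) If $\chi\ge1$, then for every $\delta\in(0,1)$ there is $M$ such that $k_L\ge M$ implies $\psi_{L-1}(M/k_L)\ge(1-\delta)\omega_L$.*

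*Proof.* For (i), multiply
$$|(1-s)^n-(1-t)^n|\le|s-t|\sum_{j<n}(1-t)^j=|s-t|\,\frac{1-(1-t)^n}{t}$$
by $\kappa_n$ and sum over $n$.

For smooth $\sigma$, we have $\kappa''(1)=\mathsf E\sigma''(Z)^2\in(0,\infty)$. For the ReLU, $\psi'(t)=\chi(1-\arccos(1-t)/\pi)$ by the arc-cosine formula (Cho and Saul, 2009). In both cases, $\chi t-\psi(t)$ is asymptotic to a positive multiple of $t^{1+\alpha}$ as $t\to0$. In particular,

$$
\chi t\,e^{-C\sqrt t}\le\psi(t)\le\chi t\qquad(0<t\le1). \tag{6}
$$

If $\chi<1$, iterating (6) proves (ii), because $\sum_j\chi^{j/2}<\infty$.

If $\chi=1$, then $\psi_m(t)\le\psi_m(1)\to0$. The function $\psi(t)^{-\alpha}-t^{-\alpha}$ is bounded on $(0,1]$ and has a limit $\lambda>0$ at zero. Thus
$$\psi_m(t)^{-\alpha}=t^{-\alpha}+\lambda m(1+o(1))\qquad(m\to\infty),$$
uniformly in $t$. This proves (ii). Since $1/k_L=\omega_L$, it also gives $\psi_{L-1}(M/k_L)^{-\alpha}=(1+M^{-\alpha}+o(1))\,\omega_L^{-\alpha}$ as $L\to\infty$. For large $M$, the condition $k_L\ge M$ forces $L$ to be large, and (iii) follows.

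If $\chi>1$, then $\psi$ has a unique fixed point $t^*\in(0,1]$, which attracts all of $(0,1]$. This proves (ii). By (6), $\psi_m(\chi^{-m})\ge c_0>0$ for every $m$. Choose $j$ with $\psi_j(c_0)\ge(1-\delta/2)t^*$. For large $M$ and $k_L\ge M$, we have $L>j$, $M/k_L\ge\chi^{-(L-1-j)}$ and $\omega_L\le(1+\delta/2)t^*$. These inequalities give (iii). ∎

### B.2 Distance from low-rank functions

Let $u',v'$ be independent copies of $u,v$. Define four *corners*
$$x^1=(u,v,y),\quad x^2=(u',v,y),\quad x^3=(u,v',y),\quad x^4=(u',v',y),$$
and let $\square(G)$ be the average of $\prod_{i=1}^4G(x^i)$ over the corners.

**Lemma 6.** *For $f\in L^2$, $G\in L^4$ and $g\in\mathcal S_R$,*
$$\|f-g\|^2\ge2\langle f,G\rangle-\|G\|^2-2\|f\|\,\big(R\,\square(G)\big)^{1/4}.$$

*Proof.* Fix $y$ and regard the functions as Hilbert–Schmidt operators. Let $P$ project onto the range of $g$. Then
$$\|f-g\|_{\rm HS}^2\ge\|(I-P)f\|_{\rm HS}^2\ge2\langle f,(I-P)G\rangle_{\rm HS}-\|G\|_{\rm HS}^2 .$$
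Moreover, $\|PG\|_{\rm HS}^2=\operatorname{tr}(PGG^*)\le\sqrt R\,\|GG^*\|_{\rm HS}$. The average of $\|GG^*\|_{\rm HS}^2$ over $y$ is $\square(G)$. Averaging over $y$ and applying the Cauchy–Schwarz and Jensen inequalities finishes the proof. ∎

### B.3 Conditioning on part of a Gaussian matrix

Let $W$ be a standard Gaussian matrix and $e$ a unit vector. The parts $We$ and $W(I-ee^T)$ are independent. Let $\Pi_j^e$ project onto Hermite degree $j$ in $We$, with the other part and any further randomness held fixed.

**Lemma 7.** *Let $\phi$ be a unit vector with $\beta=(\phi^Te)^2>0$. Let $X=F(W\phi)$ be square-integrable, and let $P$ be an orthogonal projection.*

*(i) For every integer $r\ge1$,*
$$\Big\|\mathsf E\Big[\sum_{j\ge r}\Pi_j^eX\,\Big|\,WP\Big]\Big\|_{L^2}\le\Big(\frac{2|Pe|}{\sqrt\beta}\Big)^r\|X\|_{L^2}.$$

*(ii) If $e=\phi$ and $\gamma_j\in[0,1]$, then*
$$\Big\|\mathsf E\Big[\sum_j\gamma_j\Pi_j^eX\,\Big|\,WP\Big]\Big\|_{L^2}\le\sup_j\gamma_j|P\phi|^j\,\|X\|_{L^2}.$$

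*Proof.* The degree-$n$ component of $X$ in $W$ corresponds to a tensor $T_n\otimes\phi^{\otimes n}$, where $T_n$ carries the row indices. Conditioning on $WP$ applies $P$ to each column factor. Different values of $n$ remain orthogonal, so it suffices to treat one $n$. Part (ii) is now immediate.

For (i), assume $2|Pe|\le\sqrt\beta$, since otherwise the claim is trivial. Write $\phi=\phi_\parallel+\phi_\perp$ with $\phi_\parallel=(\phi^Te)e$. In the expansion of $\phi^{\otimes n}$, the projection $\Pi_j^e$ keeps the $\binom nj$ terms with exactly $j$ factors $\phi_\parallel$. We have $|P\phi_\parallel|=\sqrt\beta\,|Pe|$ and $|P\phi_\perp|\le\sqrt{1-\beta}\le1-\beta/2$. By the triangle inequality, the norm is multiplied by at most

$$
\sum_{j\ge r}\binom nj\Big(\frac\beta2\Big)^j\Big(1-\frac\beta2\Big)^{n-j}\Big(\frac{2|Pe|}{\sqrt\beta}\Big)^j\le\Big(\frac{2|Pe|}{\sqrt\beta}\Big)^r. \qquad ∎
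$$

## C Proof of Proposition 3

Let $q_l,q_l',\Delta_l$ describe the pair after $l$ layers, and put $t_l=\psi_l(t)$.

**Step 1: concentration in one layer.** Condition on layer $l$ and suppose $q_l,q'_l\le2$. Each of
$$q_{l+1},\qquad q'_{l+1},\qquad q_{l+1}-q'_{l+1},\qquad \Delta_{l+1}$$
is an average of at least $d$ independent variables. Since $\sigma$ is Lipschitz, their subexponential norms are at most $C$, $C$, $C\sqrt{\Delta_l}$ and $C\Delta_l$, respectively.

Let $\mathcal E$ be the event that, at every such layer, the deviations from the conditional means are at most $\xi$, $\xi$, $\xi\sqrt{\Delta_l}$ and $\xi\Delta_l$. Bernstein's inequality gives $\Pr(\mathcal E^c)\le8Le^{-cd^{1/5}}$. Steps 2 and 3 take place on $\mathcal E$.

**Step 2: the norms.** The conditional mean of $q_{l+1}$ is $V(q_l)$. The function $V$ is smooth near $1$, and $|V'(1)|\le\nu:=\min\{1,\sqrt\chi\}$. Hence
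$$|q_{l+1}-1|\le|q_l-1|+C|q_l-1|^2+\xi .$$
Since $L^2\xi=o(1)$, induction gives $|q_l-1|\le2(l+1)\xi$, and likewise for $q_l'$.

Now assume inductively that $|\Delta_j/t_j-1|\le\frac12$ for $j\le l$. For these $j$,
$$|q_{j+1}-q'_{j+1}|\le\nu(1+CL\xi)\,|q_j-q'_j|+\xi\sqrt{2t_j}.$$
Concavity and Lemma 5(ii) give $t_l\ge\psi_{l-j}(1)\,t_j\ge cL^{-2}\nu^{2(l-j)}t_j$. Therefore

$$
|q_l-q'_l|\le C\xi\sum_{j\le l}\nu^{l-j}\sqrt{t_j}\le CL^2\xi\sqrt{t_l}.
$$

With $\theta=CL^2\xi$, we thus have $|q_l-1|,|q_l'-1|\le\theta$ and $|q_l-q'_l|\le\theta\sqrt{\Delta_l}$.

**Step 3: the distance.** Let $1-s$ be the cosine of the angle between the two vectors at layer $l$. The identity
$$2\Delta_l=\big(\sqrt{q_l}-\sqrt{q_l'}\big)^2+2s\sqrt{q_lq'_l}$$
gives $|s-\Delta_l|\le C\theta\Delta_l$. The conditional mean of $\Delta_{l+1}$ is
$$\tfrac12\mathsf E\big(\sigma(\sqrt{q_l}X)-\sigma(\sqrt{q'_l}Y)\big)^2,$$
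where $X,Y$ are standard Gaussians with correlation $1-s$.

Replacing $q_l'$ by $q_l$ changes this mean by at most $C\theta\Delta_l$, because $\sigma$ is Lipschitz. Replacing $q_l$ by $1$ then changes it by at most $C\theta s$. To see this, write $(X,Y)$ as a linear image of a standard Gaussian in $\mathbb R^2$. Scaling that Gaussian by $\sqrt{q_l}$ has likelihood ratio $1+O(\theta)$ in $L^2$, while $\|(\sigma(X)-\sigma(Y))^2\|_{L^2}\le Cs$.

After both replacements the mean equals $\psi(s)$. So $|\Delta_{l+1}-\psi(s)|\le C\theta t_l$. By Lemma 5(i) and $t_l\le Ct_{l+1}$,

$$
\Big|\frac{\Delta_{l+1}}{t_{l+1}}-1\Big|\le\Big|\frac{\Delta_l}{t_l}-1\Big|+C\theta .
$$

The relative errors therefore add without being amplified, even in the chaotic phase. Their total is at most $CL^3\xi\le Cd^{-1/10}$, which closes the induction.

**Step 4: the exceptional event.** By Jensen's inequality, the conditional mean of $\Delta_{l+1}^2$ is always at most $C\Delta_l^2$. Hence $\|\Delta_m\|_{L^2}\le C^Lt$. Also $t\le C^Lt_m$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C^Le^{-cd^{1/5}}t_m=o(t_m)$.

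Finally, for Gaussian inputs, Bernstein's inequality shows that $h_0(x),h_0(x')$ are $t$-regular except with probability $Ce^{-cd^{1/5}}$. Since $\|\Delta_0\|_{L^2}\le Ct$, this exception can be added to $\mathcal E^c$. ∎

## D Proof of Proposition 4

In the ordered phase $k_L$ is bounded, so we may assume $\chi\ge1$. Then $k\ge cL$ by Lemma 5(ii). Since $L\le d^{1/10}$,

$$
\log B\ge cL\log d. \tag{7}
$$

Write $\Phi(x)=h_1(x)$, and let $W_{>2}$ collect $W_3,\dots,W_L$ and $a$. Then $f(x)$ is a function of $W_2\Phi(x)$ and $W_{>2}$. We will apply Lemma 6 with a test function

$$
G(x)=\mathbf 1\{x\in\mathcal G\}\sum_j\gamma_j\,\Pi_j^{e(x)}f(x), \tag{8}
$$

where the projections act on $W_2$ and $\gamma_j\in[0,1]$. The set $\mathcal G$ and the unit vectors $e(x)$ depend on no weights other than $W_1$. Define

$$
\beta(x)=\frac{(\Phi(x)^Te(x))^2}{|\Phi(x)|^2},\qquad \mu_j(x)=\mathsf E\big[(\Pi_j^{e(x)}f(x))^2\,\big|\,x,W_1\big].
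$$

### D.1 Reduction to a four-point estimate

**Lemma 8.** *For $\delta\in(0,1)$ and $\beta_*\in(0,1]$ there is $\eta>0$ with the following property for all large $d$ and $k_L$. If $\big||\Phi(x)|^2-1\big|\le\xi$ and $\beta(x)\ge\beta_*$, then*
$$\sum_{j\ge\eta k_L}\mu_j(x)\ge(1-\delta)\,\omega_L .$$

*Proof.* Replace $W_2e(x)$ by a copy with correlation $1-t$. Half the mean squared change in $f(x)$ is
$$J(t)=\sum_j\mu_j(x)\big(1-(1-t)^j\big).$$
The old and new second-layer preactivations have coordinate variances $|\Phi(x)|^2$ and correlation $1-\beta(x)t$. They therefore have the law of the preactivations of a $\beta(x)t$-regular pair. Proposition 3 gives $J(t)=(1+o(1))\,\psi_{L-1}(\beta(x)t)$.

Apply Lemma 5(iii) with accuracy $\delta/4$ and take $t=M/(\beta_*k_L)\le1$. Then $J(t)\ge(1-\delta/2)\omega_L$. By concavity, $J(1)\le2\psi_{L-1}(1)\le2\omega_L/\omega_1$. Finally, $1-(1-t)^j\le\min\{1,jt\}$ gives
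$$J(t)\le\frac{\eta M}{\beta_*}J(1)+\sum_{j\ge\eta k_L}\mu_j(x).$$
A sufficiently small $\eta$ proves the claim. ∎

Call $G$ *admissible* if three conditions hold:

- $\Pr\{x\in\mathcal G\}=1-o(1)$, over $x$ and $W_1$;
- every $x\in\mathcal G$ satisfies the hypotheses of Lemma 8;
- $\gamma_j\ge1-o(1)$ for all $j\ge\eta k_L$.

For admissible $G$, orthogonality of the projections gives

$$
\mathsf E\big[2\langle f,G\rangle-\|G\|^2\big]=\mathsf E\Big[\mathbf 1\{x\in\mathcal G\}\sum_j(2\gamma_j-\gamma_j^2)\mu_j(x)\Big]\ge(1-\delta-o(1))\,\omega_L .
$$

It suffices to find an admissible $G$ with

$$
\mathsf E\,\square(G)\le C^LB^{-c}. \tag{9}
$$

Indeed, for $R\le B^{c/2}$, (5) and (9) bound the expected last term in Lemma 6 by $C^LB^{-c/8}$. This is $o(\omega_L)$ by (7) and Lemma 5(ii). Running the argument with $\delta/2$ in place of $\delta$ then proves Proposition 4.

To prove (9), fix $W_1$ and four corners in $\mathcal G$. Let $P$ project onto the span of $\Phi(x^i)$ and $e(x^i)$ for $i=2,3,4$. The values $G(x^2),G(x^3),G(x^4)$ are functions of $W_2P$ and $W_{>2}$. Hölder's inequality, over $W_2$ and $W_{>2}$, gives

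$$
\Big|\mathsf E\prod_{i=1}^4G(x^i)\Big|\le\big\|\mathsf E[G(x^1)\mid W_2P,W_{>2}]\big\|_{L^2}\prod_{i=2}^4\|G(x^i)\|_{L^6}. \tag{10}
$$

We use different test functions for $k_L\le C_0d$ and $k_L>C_0d$. Section D.2 works for every constant $C_0$, and Section D.3 chooses it.

### D.2 The case $k_L\le C_0d$

Here we choose $e(x^1)$ to be nearly orthogonal to all features at the other corners. With fresh copies $\tilde u,\tilde v$, define

$$
\Psi(u,v,y)=\mathsf E_{\tilde u,\tilde v}\big[\Phi(u,v,y)-\Phi(\tilde u,v,y)-\Phi(u,\tilde v,y)+\Phi(\tilde u,\tilde v,y)\big],\qquad e=\frac{\Psi}{|\Psi|}.
$$

**Step 1: estimate inner products of features.** Put $K(t)=\kappa(b^2+(1-b^2)t)$ and $s=\lfloor d/3\rfloor/d\in[\frac14,\frac13]$. Suppose two standard Gaussian inputs share a fraction $t\in\{1,1-s,1-2s\}$ of their coordinates and are otherwise independent. We claim that, over the inputs and $W_1$,

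$$
\big\|\Phi(x)^T\Phi(x')-K(t)\big\|_{L^r}\le C\sqrt{r/d}\qquad(1\le r\le d). \tag{11}
$$

Let $\Sigma$ be the Gram matrix of $h_0(x),h_0(x')$, and let $\Sigma_0$ be its mean. Bernstein's inequality gives $\|\Sigma-\Sigma_0\|_{L^r}\le C\sqrt{r/d}$. Given the inputs, it also bounds the $L^r$ deviation of $\Phi(x)^T\Phi(x')$ from its conditional mean by $C(1+\operatorname{tr}\Sigma)\sqrt{r/d}$.

The conditional mean is a function of $\Sigma$ with at most linear growth, and it equals $K(t)$ at $\Sigma_0$. For $t<1$, it is smooth near $\Sigma_0$, which is uniformly positive definite. For $t=1$, it is $V(\Sigma_{11})$. In either case it differs from $K(t)$ by at most $C|\Sigma-\Sigma_0|$. This proves (11).

**Step 2: estimate $|Pe(x^1)|$.** Define
$$\beta_0=K(1)-2K(1-s)+K(1-2s),\qquad \beta_1=K(1-s)-K(1-2s).$$
Both are bounded below by positive constants, since $K$ is strictly increasing and strictly convex.

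Every inner product among the eight vectors $\Phi(x^i),\Psi(x^i)$ is a conditional expectation of a signed sum of at most 16 terms of the form in (11). Its *nominal value* is obtained by replacing each term by $K(t)$. Let $\zeta$ be the largest deviation of these inner products from their nominal values. By Jensen's inequality,

$$
\|\zeta\|_{L^r}\le C\sqrt{r/d}. \tag{12}
$$

Consider an input whose $u$-block is independent of that of $x^i$. Resampling the $u$-block of $x^i$ does not change its overlap with this input. The nominal inner product of its feature vector with $\Psi(x^i)$ therefore cancels to zero. The same holds for the $v$-block. It follows that both $\Psi(x^i)^T\Phi(x^j)$ and $\Psi(x^i)^T\Psi(x^j)$ have nominal value $\beta_0\mathbf 1\{i=j\}$.

The range of $P$ is spanned by $\Psi(x^i)$ and $\Phi(x^i)-\Psi(x^i)$ for $i=2,3,4$. Their nominal Gram matrix is block diagonal, with blocks

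$$
\beta_0I_3\qquad\text{and}\qquad K(1-2s)\,\mathbf 1\mathbf 1^T+\beta_1\begin{pmatrix}2&0&1\\0&2&1\\1&1&2\end{pmatrix}.
$$

Both blocks are uniformly positive definite. Each of the six vectors has inner product at most $2\zeta$ in absolute value with $\Psi(x^1)$, and $|\Psi(x^1)|^2\ge\beta_0-\zeta$. Hence

$$
|Pe(x^1)|\le C\zeta \tag{13}
$$

when $\zeta$ is below a small constant. For larger $\zeta$, (13) holds after increasing $C$, because its left side is at most one.

**Step 3: choose the test function.** Let $\beta_*>0$ be a constant with $\beta_*\le\beta_0/2$. Let $\mathcal G$ consist of the inputs with $\Psi(x)\ne0$ that satisfy the hypotheses of Lemma 8. By (12), $|\Phi(x)|^2-1$ and $\beta(x)-\beta_0$ are $O(d^{-1/2})$ in probability. Thus $\Pr\{x\in\mathcal G\}=1-o(1)$. Take
$$r=\lfloor\eta'\min\{k_L,d\}\rfloor,\qquad \gamma_j=\mathbf 1\{j\ge r\},$$
with a small constant $\eta'\le\min\{\eta,\frac12\}$. Then $G$ is admissible.

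Hypercontractivity in $W_2e(x)$ and (5) give $\|G(x)\|_{L^6}\le(1+5^{r/2})C^L$. By Lemma 7(i) and (13), the first factor in (10) is at most $C^L(C\zeta)^r$. Averaging over $W_1$ and the corners, we get

$$
\mathsf E\,\square(G)\le C^{L+r}\,\mathsf E\zeta^r\le C^L(Cr/d)^{r/2}\le C^L(r/d)^{r/4}
$$

for small enough $\eta'$. When $k_L\le C_0d$ and $k_L,d$ are large, $r\log(d/r)\ge c\log B$. This proves (9).

### D.3 The case $k_L>C_0d$

By Lemma 5(ii) and $L\le d^{1/10}$, this case occurs for large $d$ only if $\chi>1$. In particular, $\sigma$ is smooth. Near-orthogonality can fail with probability $e^{-O(d)}$, which is now too large. We use a quantitative form of linear independence instead.

Take $e=\Phi/|\Phi|$, so that $\beta(x)=1$, and let

$$
\mathcal G=\big\{x:\ \big||\Phi(x)|^2-1\big|\le\xi,\ \ |x|^2\le2d,\ \ |y|^2\ge d/4\big\}.
$$

Put $\alpha_1=|h_0(x^2)-h_0(x^1)|$ and $\alpha_2=|h_0(x^3)-h_0(x^1)|$.

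**Lemma 9.** *Fix four distinct corners with $|x^i|^2\le2d$ and $|y|^2\ge d/4$. With probability at least $1-Ce^{-cp_1}$ over $W_1$, the distance from $\Phi(x^1)$ to the span of $\Phi(x^2),\Phi(x^3),\Phi(x^4)$ is at least $c\alpha_1\alpha_2$.*

*Proof.* The preactivations of a first-layer neuron at the four corners are
$$z,\qquad z+\alpha_1Z_1,\qquad z+\alpha_2Z_2,\qquad z+\alpha_1Z_1+\alpha_2Z_2,$$
where $z=\lambda_1Z_1+\lambda_2Z_2+\lambda_3Z_3$ and the $Z_i$ are independent standard Gaussians. The parameters lie in the compact set
$$\alpha_1,\alpha_2\in[0,3],\qquad \lambda_1^2+\lambda_2^2+\lambda_3^2\le2,\qquad \lambda_3\ge\tfrac12 .$$
The last inequality comes from the shared block $y$ and the bias. Define $U\in\mathbb R^4$ by

$$
U_0=\sigma(z),\qquad U_i=Z_i\int_0^1\sigma'(z+t\alpha_iZ_i)\,dt\quad(i=1,2),
$$
$$
U_3=Z_1Z_2\int_0^1\!\!\int_0^1\sigma''(z+t\alpha_1Z_1+t'\alpha_2Z_2)\,dt\,dt' .
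$$

The four outputs of the neuron are
$$U_0,\qquad U_0+\alpha_1U_1,\qquad U_0+\alpha_2U_2,\qquad U_0+\alpha_1U_1+\alpha_2U_2+\alpha_1\alpha_2U_3 .$$

We claim that $\mathsf E\,UU^T$ is nonsingular at every parameter value, including those with $\alpha_1\alpha_2=0$. Suppose $w^TU=0$ almost surely. Since $(z,Z_1,Z_2)$ has full support, the identity holds everywhere by continuity. Setting $Z_1=Z_2=0$ gives $w_0=0$. Setting $Z_2=0$, dividing by $Z_1$ and letting $Z_1\to0$ gives $w_1\sigma'\equiv0$, so $w_1=0$. Likewise $w_2=0$. Dividing by $Z_1Z_2$ and letting both tend to zero gives $w_3\sigma''\equiv0$, so $w_3=0$.

By continuity and compactness, $\mathsf E\,UU^T\succeq cI$ uniformly. Also $\mathsf E|U|^4\le C$, so restricting to $|U|\le C'$ preserves half of this lower bound for a large constant $C'$. Apply Hoeffding's inequality to the entries of the truncated matrices. With probability at least $1-Ce^{-cp_1}$, the average of $UU^T$ over the $p_1$ neurons is at least $cI$, for a smaller $c$.

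Finally, consider any linear combination of the four outputs whose first coefficient is one. It equals $w^TU$, where $w$ is obtained from the coefficient vector by a fixed invertible matrix followed by $\operatorname{diag}(1,\alpha_1,\alpha_2,\alpha_1\alpha_2)$. Thus $|w|\ge c\alpha_1\alpha_2$, and the lemma follows. ∎

**Step 1: choose the test function.** A sharp cutoff at degree $\eta k_L$ would be too costly in $L^6$, so we use a smooth one. Let $\tau=2/(\eta k_L)$ and

$$
\gamma_j=\Pr\{\operatorname{Bin}(2d,\,1-e^{-j\tau})\ge d\}.
$$

For $j\ge\eta k_L$, the success probability is at least $1-e^{-2}>\frac12$. Hence $\gamma_j\ge1-o(1)$, and $G$ is admissible. For every $j$, we also have $\gamma_j\le(4j\tau)^d$.

The Ornstein–Uhlenbeck operator $T=\sum_je^{-j\tau}\Pi_j^e$ is a contraction on $L^6$, and

$$
\sum_j\gamma_j\Pi_j^e=\sum_{i=d}^{2d}\binom{2d}{i}(I-T)^iT^{2d-i}.
$$

Therefore $\|G(x)\|_{L^6}\le9^dC^L$.

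**Step 2: estimate the four-point average.** Let $\rho=|(I-P)e(x^1)|$. By Lemma 7(ii), the first factor in (10) is at most

$$
C^L\sup_j\gamma_je^{-j\rho^2/2}\le C^L\min\Big\{1,\Big(\frac{8d\tau}{\rho^2}\Big)^d\Big\}.
$$

Each $\alpha_i$ is $\sqrt{2(1-b^2)/d}$ times the norm of a standard Gaussian vector of dimension $\lfloor d/3\rfloor$. Bounding its density by the maximum gives $\Pr\{\alpha_i\le t\}\le(Ct)^{\lfloor d/3\rfloor}$.

Take $t=(d/k_L)^{1/8}$. If $\alpha_1,\alpha_2>t$ and the conclusion of Lemma 9 holds, then $\rho^2\ge c(d/k_L)^{1/2}$. In that case $8d\tau/\rho^2\le C(d/k_L)^{1/2}$. Otherwise we bound the minimum by one. Since $L\le d$, (10) gives

$$
\mathsf E\,\square(G)\le C^d\Big[(d/k_L)^{d/2}+(d/k_L)^{d/32}+e^{-cp_1}\Big].
$$

We have $k_L\le C\chi^L$ and $p_1\ge dL$, so $e^{-cp_1}\le k_L^{-c'd}$ for a constant $c'>0$. Hence $\mathsf E\,\square(G)\le C^d(d/k_L)^{cd}$, with constants that do not depend on $C_0$.

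Choose $C_0$ so large that this is at most $(d/k_L)^{cd/2}$ whenever $k_L>C_0d$. In that range $\log B\le Cd\log(k_L/d)$, so (9) holds. This completes the proof of Proposition 4. ∎
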